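# One Hidden Layer Suffices for ReLU Neural Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural control barrier functions (NCBFs) with ReLU activations can be verified exactly, and their use is commonly justified by universal approximation. That justification has a gap. The barrier condition constrains derivatives, and some safe systems admit only nonsmooth strict barriers. A network with one hidden layer cannot reproduce the derivatives of a general nonsmooth function, because each of its kinks extends along a whole hyperplane. We prove that one hidden layer is nevertheless enough. A control-affine system can be kept in a compact part of the interior of the safe region, under sufficiently small disturbances, if and only if some one-hidden-layer ReLU network passes exact verification with a margin. The network can be chosen to tolerate perturbations of its weights and to give a safe sampled-data filter through a single quadratic program. This follows from a general theorem: every continuous viscosity subsolution of a Bellman equation can be approximated on compact sets by one-hidden-layer ReLU networks that satisfy the Bellman inequality at every point, with arbitrarily small error. The same architecture therefore suffices for control Lyapunov functions and for value function certificates. We also show that the approximation theorem fails for two-player games.

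## 1 Introduction

A control barrier function (CBF) reduces the safety of an autonomous system to an inequality that can be checked at each state [1]. Such functions are hard to design by hand, so they are increasingly represented by neural networks and learned from data [2]. Zhang, Wu, Vorobeychik and Clark [3] gave exact conditions for verifying a ReLU NCBF, including at the states where it is not differentiable. A verifier, however, only judges the network it is given. When every trained candidate is rejected, it does not reveal whether training has failed or whether the architecture contains no certificate at all.

This paper asks which systems have a verifiable ReLU NCBF, and how many layers are needed. If a smooth strict barrier exists, one can approximate it together with its gradient. But a smooth strict barrier need not exist, even for a planar system with one obstacle. The certificate must then have kinks where the controller switches. With one hidden layer, a kink introduced in one place continues with the same strength along its entire hyperplane, and crosses other kinks on the way. As [3] shows, one bad intersection can invalidate a certificate.

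We prove that this restriction costs nothing in what can be certified. **Every robustly safe system has a one-hidden-layer ReLU NCBF that satisfies the exact conditions of [3] with a margin, and the converse also holds** (Theorem 1). We do not assume that a smooth barrier or a continuous safe policy exists. The result follows from a universal approximation theorem that preserves Bellman inequalities (Theorem 2), which also covers Lyapunov functions and optimal control.

The construction does not approximate the gradient of the given certificate. It builds a fine staircase whose steps all rise in the direction in which the controller moves. The main tool is a weighted hyperplane arrangement on which a walk that never moves against a vector is forced to follow that vector closely. Our results concern existence, and we prove no bound on the width.

**Related Work** The conditions of [3] were used for synthesis in [4] and simplified for systems without inputs in [5]. Verification by bound propagation is developed in [6]. These methods do not establish that a valid network exists. Converse theorems are known for barrier certificates of robustly safe systems [7, 8] and for CBFs [9], and viscosity CBFs are studied in [10]. When the certificate is smooth and strict, a shallow network follows from classical approximation theory [11]. Topological obstructions to such certificates are given in [12, 13].

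The closest work is by Grüne, Sperl and Chatterjee [14]. They represent practical nonsmooth control Lyapunov functions by piecewise affine functions and by ReLU networks with several layers. Every continuous piecewise affine function is a ReLU network [15], but even $\max\{0,x_1,x_2\}$ requires two hidden layers [16]. Exact representation therefore cannot give a general one-hidden-layer theorem. To our knowledge, no such theorem was known for barrier, Lyapunov or value functions.

We use several existing ideas. Regularization by quadratic envelopes and the nearest-point argument are standard in nonsmooth control [17, 18]. Switching across surfaces transversal to the flow is the principle of patchy feedback [19, 20]. Replacing a real vector by bounded integer vectors with compatible signed sums is in the spirit of Frank and Tardos [21].

**Organization** Section 2 fixes the model and notation. Section 3 states the problem and the main theorems, and Section 4 describes the construction. Section 5 gives consequences and a limitation. Section 6 concludes. Proofs are in the supplementary material.

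## 2 Model and Preliminaries

We define robust safety and strict barriers, and then recall the exact verification conditions.

### 2.1 System Model and Safety Definition

We study the system
$$\dot x=F(x,u):=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U, \tag{1}$$
where $f,g$ are locally Lipschitz and $\mathcal U\subset\mathbb R^m$ is nonempty, compact and convex. We are given a safe region $\mathcal C$ and a nonempty compact initial set $\mathcal X_0$. The Euclidean norm is written $|\cdot|$.

A *strategy* maps measurable disturbances $d(\cdot)$ to measurable inputs $u(\cdot)$, so that disturbances agreeing almost everywhere on $[0,t]$ give inputs agreeing almost everywhere on $[0,t]$. It may be discontinuous, have memory, and observe the current disturbance.

**Definition 1.** The set $\mathcal X_0$ is *robustly safe* if there are $\gamma>0$ and a compact subset of $\operatorname{int}\mathcal C$ with the following property. From each $x(0)\in\mathcal X_0$, some strategy keeps the solution of $\dot x=F(x,u)+d$ in that subset for all time, whenever $|d(t)|\le\gamma$ for all $t$.

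For a locally Lipschitz function $b$, let $b'(x;v)=\limsup_{t\downarrow0}(b(x+tv)-b(x))/t$.

**Definition 2.** A locally Lipschitz $b:\mathbb R^n\to\mathbb R$ is a *strict CBF* if $\mathcal D=\{b\ge0\}$ is compact, $\mathcal X_0\subseteq\mathcal D\subseteq\operatorname{int}\mathcal C$, and, for some $\gamma>0$,
$$\max_{u\in\mathcal U}b'(x;F(x,u))\ge\gamma\qquad\text{whenever }b(x)=0. \tag{2}$$

### 2.2 Neural Network Background and Notation

A *shallow network* is a ReLU network with one hidden layer:
$$b(x)=r_0+\sum_{j=1}^M\Omega_j\operatorname{ReLU}(W_j\cdot x+r_j).$$
As in [3], $\mathbf S(x)$ denotes the collection of activation sets at $x$. These are the sets $S\subseteq\{1,\dots,M\}$ with $W_j\cdot x+r_j\ge0$ for $j\in S$ and $W_j\cdot x+r_j\le0$ for $j\notin S$. The corresponding gradient is $\overline W(S)=\sum_{j\in S}\Omega_jW_j$. The set of neurons with zero pre-activation is $\mathbf T(x)$.

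The exact condition of [3, Proposition 1] requires, at each zero $x$ of $b$, some $S\in\mathbf S(x)$ and $u\in\mathcal U$ such that
$$W_j\cdot F(x,u)\ge0\ \ (j\in\mathbf T(x)\cap S),\qquad W_j\cdot F(x,u)\le0\ \ (j\in\mathbf T(x)\setminus S),$$
and $\overline W(S)\cdot F(x,u)\ge0$. For each $u$, some $S$ satisfies the displayed inequalities, and any such $S$ has $\overline W(S)\cdot F(x,u)=b'(x;F(x,u))$. Thus (2) is the condition of [3] with margin $\gamma$.

## 3 Problem Formulation and Existence Conditions

This section states the existence problem and gives a necessary and sufficient condition.

### 3.1 Problem Formulation

**Problem 1.** Characterize the systems (1) and sets $\mathcal X_0,\mathcal C$ for which some shallow network is a strict CBF.

### 3.2 Exact Conditions for Existence

The following version of the familiar obstacle obstruction shows why smooth approximation does not solve Problem 1.

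**Example:** Let $F(x,u)=(-x_2,x_1)+ux$ with $|u|\le1$. Write $x=e^s(\cos\theta,\sin\theta)$ with $\theta\in(-\pi,\pi]$, so that $\dot\theta=1$ and $\dot s=u$. Take $\mathcal C=\{x:|x-(1,0)|\ge0.1\}$ and $\mathcal X_0=\{b_0\ge0\}$, where
$$b_0=\max\{-1,\ \min\{3-|s|,\ |\theta|+2|s|-1\}\},\qquad b_0(0)=-1.$$
The inputs $u=\pm1$ show that $b_0$ is a strict CBF with $\gamma=1$.

Now let $b$ be any strict CBF. The set $\{b<0\}\cap\{|\theta|+2|s|<1\}$ contains the obstacle. Let $x^*$ minimize $\theta$ on its closure. Nearby points with smaller $\theta$ have $b\ge0$. Hence $b(x^*)=0$, and $b(x^*-tF(x^*,u))\ge0$ for every $u$ and small $t>0$. By (2), $b$ cannot be differentiable at $x^*$. If $b$ is a network, no single input makes $\overline W(S)\cdot F(x^*,u)$ positive for all $S\in\mathbf S(x^*)$.

Our first theorem covers such systems.

**Theorem 1.** *The following are equivalent.*

*(a) $\mathcal X_0$ is robustly safe.*

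*(b) A strict CBF exists.*

*(c) Some shallow network is a strict CBF.*

*When they hold, there are a width $M$ and a nonempty open set of parameters for which the network is a strict CBF with the following properties, for some $\alpha,\gamma_0,\tau>0$.*

*(i) For every $x\in\mathcal D$ and every $S\in\mathbf S(x)$, some $u\in\mathcal U$ satisfies*
$$\overline W(S)\cdot F(x,u)\ge-\alpha b(x)+\gamma_0. \tag{3}$$

*(ii) Suppose that at each sampling time the controller chooses any $S\in\mathbf S(x)$ and any $u\in\mathcal U$ satisfying (3), and holds $u$ until the next sampling time. If the sampling intervals and the disturbance norms are at most $\tau$, every trajectory starting in $\mathcal D$ stays in $\mathcal D$.*

When $\mathcal U$ is a polytope, the safety filter for these networks is therefore one quadratic program. It may use any activation set at the current state.

Theorem 1 follows from a more general result. Let $\mathcal X\subseteq\mathbb R^n$ be open, let $\ell:\mathcal X\times\mathcal U\to\mathbb R$ be continuous and concave in $u$, and set
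$$H(x,p)=\max_{u\in\mathcal U}\,[\,p\cdot F(x,u)+\ell(x,u)\,].$$
We call a continuous $V:\mathcal X\to\mathbb R$ a *Bellman certificate* if $H(x,\nabla\chi(x))\ge0$ whenever $\chi$ is $C^1$ and $V-\chi$ has a local maximum at $x$. Equivalently, $V$ is a viscosity subsolution of $-H(x,\nabla V)=0$.

**Theorem 2.** *Let $V$ be a Bellman certificate, let $Q\subset\mathcal X$ be compact, and let $\varepsilon>0$. There are a shallow network $b$ and $\rho>0$ such that, for all $x\in Q$ and all $S\in\mathbf S(x)$,*
$$|b(x)-V(x)|<\varepsilon,\qquad H(x,\overline W(S))>-\varepsilon, \tag{4}$$
$$b(y)\ge b(x)+\overline W(S)\cdot(y-x)-\varepsilon|y-x|\qquad\text{if }|y-x|\le\rho. \tag{5}$$
*These properties persist under sufficiently small changes of all weights and biases.*

If $\bar F$ bounds $|F|$ on $Q\times\mathcal U$, then (4) and (5) give
$$\max_{u\in\mathcal U}\,[\,b'(x;F(x,u))+\ell(x,u)\,]>-(1+\bar F)\varepsilon\qquad(x\in Q). \tag{6}$$
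This includes every intersection of activation regions in $Q$.

## 4 Construction of the Network

We build the network of Theorem 2 in four steps. **(Step 1)** We replace $V$ by a finite maximum of smooth functions. **(Step 2)** We choose a weighted hyperplane arrangement. **(Step 3)** We assign a smooth function to each cell, so that the resulting discontinuous function never jumps downward along the controlled flow. **(Step 4)** We join the cells by steep ramps whose kinks have constant strength along each hyperplane.

### 4.1 Reduction to a Finite Maximum

**Lemma 1.** *In the setting of Theorem 2, there are $\varphi_1,\dots,\varphi_J\in C^1(\mathbb R^n)$, inputs $u_1,\dots,u_J\in\mathcal U$ and $K>0$ with the following property. Put $G=\max_j\varphi_j$ and*
$$L(x,r,p,u)=p\cdot F(x,u)+\ell(x,u)+\varepsilon+K(G(x)-r).$$
*Then $|G(x)-V(x)|<\varepsilon$ and $L(x,\varphi_j(x),\nabla\varphi_j(x),u_j)>0$ for all $x\in Q$ and all $j$.*

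We fix these data and call $(x,r,p,u)$ *admissible* if $L(x,r,p,u)>0$. Admissibility is an open condition. It is convex in $p$ and in $u$ separately.

### 4.2 Rigid Grids

A *grid* consists of nonzero vectors $w_1,\dots,w_N$ spanning $\mathbb R^n$, a number $R>1$, and offsets $o_1,\dots,o_N$. At scale $h>0$, put
$$t_i(x)=\frac{w_i\cdot x}{hR^i}+o_i.$$
The hyperplanes of the grid are $\{t_i=k\}$ for $k\in\mathbb Z$. We require that hyperplanes through a common point have linearly independent normals $w_i$. This excludes only countably many hyperplanes of offset vectors, independently of $h$.

A *cell* is a set $c=\{x:k_i(c)\le t_i(x)\le k_i(c)+1\ \forall i\}$ with nonempty interior, where $k(c)\in\mathbb Z^N$. Cells have diameter $O(h)$. Define
$$Z(x)=\sum_{i=1}^NhR^{2i}\int_0^{t_i(x)}\lfloor t\rfloor\,dt,\qquad \xi_c=\sum_{i=1}^NR^ik_i(c)w_i.$$
The function $Z$ is convex. On $c$ it equals an affine function $A_c$ with gradient $\xi_c$. Moreover, $Z-A_c\ge0$, with equality exactly on $c$.

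If $c$ and $c'$ intersect, then $k(c')-k(c)\in\{-1,0,1\}^N$. Hence $\xi_{c'}-\xi_c$ lies in a finite set $\Xi$ that does not depend on $h$.

A *$v$-chain* is a sequence of cells $c_0,\dots,c_T$ in which consecutive cells intersect and $v\cdot(\xi_{c_{t+1}}-\xi_{c_t})\ge0$.

**Definition 3.** A grid is *$\delta$-rigid* if there are $\kappa,C>0$ such that
$$q\cdot(y-x)\ge\kappa|y-x|-Ch \tag{7}$$
for every scale $h$, all unit vectors $q,v$ with $q\cdot v\ge\delta$, every $v$-chain, and all $x\in c_0$, $y\in c_T$.

A $\delta$-rigid grid is also $\delta'$-rigid for $\delta'\ge\delta$.

**Lemma 2.** *A $\delta$-rigid grid exists for every $\delta\in(0,1)$.*

Each step of a chain is constrained only to a half-space. Lemma 2 says that, up to $O(h)$, the whole chain still lies in a narrow cone around $v$, and that one grid achieves this for all $v$.

### 4.3 Assigning a Function to Each Cell

**Definition 4.** A *sheet* is a pair $(\psi,E)$ with $\psi\in C^1(\mathbb R^n)$ and $E\subseteq Q$ compact. A *sheet system* consists of finitely many sheets and continuous maps $P:\Gamma\to\mathbb R^n$ and $\mu:\Gamma\to\mathcal U$, where $\Gamma$ is the union of the graphs $\{(x,\psi(x)):x\in E\}$. We require that

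1. $P(x,\psi(x))=\nabla\psi(x)$ for each sheet and each $x\in E$;
2. $(x,r,P(x,r),\mu(x,r))$ is admissible for each $(x,r)\in\Gamma$.

In particular, wherever two sheets meet, they have the same gradient and the same input. We write $v(x,r)=F(x,\mu(x,r))$.

An *assignment* gives each cell $c$ meeting $Q$ a sheet $(\psi_c,E_c)$ with $c\cap Q\subseteq E_c$. Put $v_c(x)=v(x,\psi_c(x))$. The assignment is *monotone* if, for all $x\in c\cap c'\cap Q$,
$$v_c(x)\cdot(\xi_{c'}-\xi_c)\ge0\quad\Longrightarrow\quad\psi_{c'}\ge\psi_c\text{ in a neighborhood of }x. \tag{8}$$

**Lemma 3.** *For every $\varepsilon_1>0$, there are a sheet system and $\delta\in(0,1)$ such that every $\delta$-rigid grid, at every sufficiently small scale, has a monotone assignment with $|\psi_c-G|\le\varepsilon_1$ on each $c\cap Q$.*

### 4.4 Joining the Cells

**Lemma 4.** *For any assignment as in Lemma 3, there are $\lambda>0$ and $s\in C^1(\mathbb R^n)$ such that $|\lambda Z+s-G|<2\varepsilon_1$ on $Q$ and, for every cell $c$ and $x\in c\cap Q$,*
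$$(\lambda\xi_c+\nabla s(x))\cdot v_c(x)>\nabla\psi_c(x)\cdot v_c(x)-\varepsilon_1. \tag{9}$$

On a bounded set, $\lambda Z$ is exactly a shallow network. The remaining term $s$ is $C^1$, so it can be approximated together with its gradient. This gives Theorem 2, as shown in Section A.5.

## 5 Consequences and Limitations

The experiments in [3] compare barrier classes by the volume they certify. The next result shows that no class of strict CBFs has a larger supremum of certified volume than shallow ReLU networks. It also shows that a search restricted to these networks is complete.

**Corollary 1.** *(i) Let $\mathcal R$ be the union of all robustly safe sets for $\mathcal C$. Every strict CBF has $\mathcal D\subseteq\mathcal R$. Every nonempty compact subset of $\mathcal R$ is contained in the set $\mathcal D$ of a shallow strict CBF.*

*(ii) Suppose $\mathcal X_0$ is robustly safe, and draw the pairs $(W_j,r_j)$ independently from a distribution with full support. Almost surely, for all sufficiently large $M$, some choice of the output layer gives a strict CBF.*

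*(iii) Suppose $f,g$ are polynomial and $\mathcal U,\mathcal X_0,\mathcal C$ are semialgebraic, all with rational coefficients. Enumerating rational shallow networks and checking Definition 2 finds a certificate in finite time if and only if $\mathcal X_0$ is robustly safe.*

Theorem 2 also applies to stabilization. A globally asymptotically controllable system has continuous positive definite functions $V$ and $\omega$, with $V$ proper, such that
$$\min_{u\in\mathcal U}\ \liminf_{t\downarrow0,\ v\to F(x,u)}\frac{V(x+tv)-V(x)}t\le-\omega(x)\qquad(x\ne0); \tag{10}$$
see [22, 17].

For optimal control, suppose $f,g$ are bounded and Lipschitz, and let the reward $\ell_0(x,u)$ be bounded, uniformly continuous and concave in $u$. Then $V^*(x)=\sup_{u(\cdot)}\int_0^\infty e^{-t}\ell_0(x(t),u(t))\,dt$ is a continuous viscosity solution of $V^*-\max_u[\nabla V^*\cdot F+\ell_0]=0$ [23, Chapter III].

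**Corollary 2.** *Let $Q$ be compact and $\varepsilon>0$.*

*(i) If (10) holds and $0\notin Q$, there is a shallow network $b$ such that, at every $x\in Q$,*
$$|b(x)-V(x)|<\varepsilon,\qquad\min_u b'(x;F(x,u))\le-(1-\varepsilon)\omega(x).$$

*(ii) For the optimal control problem above, there is a shallow network $b$ such that, at every $x\in Q$,*
$$|b(x)-V^*(x)|<\varepsilon,\qquad\max_u\,[\,b'(x;F(x,u))+\ell_0(x,u)\,]\ge b(x).$$

The one-player form of $H$ cannot be dropped from Theorem 2. In the plane, let $\mathcal P=\{(0,0),(1,0),(0,1)\}$ and consider the game Hamiltonian
$$H_2(p)=\max_{u\in\mathcal P}\min_{|d|\le1}d\cdot(p-u)=-\operatorname{dist}(p,\mathcal P).$$

**Proposition 1.** *The function $V=\max\{0,x_1,x_2\}$ is a two-hidden-layer ReLU network and a viscosity subsolution of $-H_2(\nabla V)=0$. For sufficiently small $\varepsilon$, no shallow network satisfies $|b-V|<\varepsilon$ and $H_2(\nabla b)>-\varepsilon$ almost everywhere on $[-1,1]^2$.*

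This example also shows that Theorem 2 cannot be obtained by approximating gradients uniformly.

## 6 Conclusion

We showed that ReLU networks with one hidden layer form a complete class of strict barrier functions for robust safety. This includes systems whose strict barriers are necessarily nonsmooth. The underlying approximation theorem preserves Bellman inequalities at every point, so it also applies to stabilization and optimal control. Our construction uses widely separated scales and can produce very wide networks. We leave open the smallest possible width as a function of the safety margin, and how much additional layers can reduce it.

## References

[1] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, P. Tabuada. Control barrier functions: Theory and applications. *ECC*, 2019.

[2] C. Dawson, S. Gao, C. Fan. Safe control with learned certificates: A survey of neural Lyapunov, barrier, and contraction methods. arXiv:2202.11762.

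[3] H. Zhang, J. Wu, Y. Vorobeychik, A. Clark. Exact verification of ReLU neural control barrier functions. *NeurIPS*, 2023. arXiv:2310.09360.

[4] H. Zhang, Z. Qin, S. Gao, A. Clark. SEEV: Synthesis with efficient exact verification for ReLU neural barrier functions. arXiv:2410.20326.

[5] D. Ren, Y. Xue, T. Wu, B. Xue. Efficient verification and falsification of ReLU neural barrier certificates. arXiv:2511.10015.

[6] N. Vertovec, F. B. Mathiesen, T. Badings, L. Laurenti, A. Abate. Scalable verification of neural control barrier functions using linear bound propagation. arXiv:2511.06341.

[7] S. Ratschan. Converse theorems for safety and barrier certificates. *IEEE Trans. Automat. Control*, 2018.

[8] J. Liu. Converse barrier functions via Lyapunov functions. arXiv:2007.11086.

[9] P. Mestres, J. Cortés. Converse theorems for certificates of safety and stability. arXiv:2406.14823.

[10] D. Hirsch, J. Fernández Fisac, S. Herbert. Viscosity CBFs: Bridging the control barrier function and Hamilton–Jacobi reachability frameworks in safe control theory. Preprint, 2025.

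[11] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.

[12] M. D. Kvalheim, D. E. Koditschek. Necessary conditions for feedback stabilization and safety. *J. Geom. Mech.*, 2022.

[13] M. de Sa, A. D. Ames. Topological obstructions to the existence of control barrier functions. arXiv:2603.18422.

[14] L. Grüne, M. Sperl, D. Chatterjee. Representation of practical nonsmooth control Lyapunov functions by piecewise affine functions and neural networks. *Systems & Control Letters* 202:106103, 2025.

[15] R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

[16] A. Mukherjee, A. Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073.

[17] F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, A. I. Subbotin. Asymptotic controllability implies feedback stabilization. *IEEE Trans. Automat. Control*, 1997.

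[18] L. Rifford. Existence of Lipschitz and semiconcave control-Lyapunov functions. *SIAM J. Control Optim.*, 2000.

[19] F. Ancona, A. Bressan. Nearly time optimal stabilizing patchy feedbacks. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 24:279–310, 2007.

[20] A. Bressan, F. S. Priuli. Nearly optimal patchy feedbacks for minimization problems with free terminal time. arXiv:0708.3897.

[21] A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 1987.

[22] E. D. Sontag. A Lyapunov-like characterization of asymptotic controllability. *SIAM J. Control Optim.*, 1983.

[23] M. Bardi, I. Capuzzo-Dolcetta. *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser, 1997.

## A Supplementary Material

Sections A.1–A.4 prove the four lemmas. Sections A.5 and A.6 prove the main theorems, and Sections A.7 and A.8 prove the results of Section 5.

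### A.1 Proof of Lemma 1

Let $Q'\subset\mathcal X$ be a compact neighborhood of $Q$. For $\kappa>0$, define
$$\tilde V(x)=\max_{y\in Q'}\Big[V(y)-\frac{|x-y|^2}{2\kappa}\Big].$$
For $z\in Q$, choose a maximizer $y_z$ for $\tilde V(z)$, and put $p_z=(y_z-z)/\kappa$. We have $|y_z-z|^2/(2\kappa)\le V(y_z)-V(z)$. Boundedness of $V$ on $Q'$ gives $y_z-z\to0$ as $\kappa\to0$. Uniform continuity then gives $|y_z-z|^2/\kappa\to0$. Both limits are uniform in $z$.

For small $\kappa$, therefore, $|\tilde V-V|<\varepsilon/2$ on $Q$ and $y_z\in\operatorname{int}Q'$. The definition of a Bellman certificate gives $u_z\in\mathcal U$ with $p_z\cdot F(y_z,u_z)+\ell(y_z,u_z)\ge0$. Since
$$|p_z|\,|F(z,u_z)-F(y_z,u_z)|=O(|y_z-z|^2/\kappa),$$
we can fix $\kappa$ so that $p_z\cdot F(z,u_z)+\ell(z,u_z)>-\varepsilon/4$ for all $z\in Q$.

Set
$$\varphi_z(x)=V(y_z)-\frac{|x-y_z|^2}{2\kappa}-|x-z|^2.$$
Then $\varphi_z(x)\le\tilde V(x)-|x-z|^2$, with equality at $z$, and $\nabla\varphi_z(z)=p_z$. The functions $e_z(x)=\nabla\varphi_z(x)\cdot F(x,u_z)+\ell(x,u_z)$ are uniformly bounded and equicontinuous on $Q$. Hence, for some $K>0$,
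$$e_z(x)+K|x-z|^2>-\varepsilon/2\qquad(x,z\in Q).$$

The functions $\varphi_z$ and $\tilde V$ have a common Lipschitz constant on $Q$. Thus the maximum $G$ of the $\varphi_z$ over a sufficiently fine finite net in $Q$ satisfies $0\le\tilde V-G<\varepsilon/(2+2K)$ on $Q$. It follows that $|G-V|<\varepsilon$ and
$$e_z+\varepsilon+K(G-\varphi_z)\ge e_z+K|x-z|^2+\varepsilon-K(\tilde V-G)>0.\qquad\square$$

### A.2 Proof of Lemma 2

Let $w_1,\dots,w_N$ be nonzero vectors in the ball of radius $2$ that form a $\delta/8$-net of that ball. For $a\in\mathbb R^N$, consider the cone
$$\mathcal Z(a)=\{z\in\mathbb R^N:\ s\cdot z\ge0\text{ for all }s\in\{-1,0,1\}^N\text{ with }s\cdot a\ge0\}.$$
It contains $a$. Only finitely many such cones occur, and each is generated by finitely many integer vectors. Let $B\ge1$ bound the absolute values of the entries of all these generators. The number $B$ depends only on $N$. We take $R=16NB/\delta$ and any permitted offsets.

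Fix $q,v$, a $v$-chain, and points $x,y$ as in Definition 3. We may assume $x\ne y$. Choose $i$ with
$$\Big|w_i-\Big(q-\frac\delta2\,\frac{y-x}{|y-x|}\Big)\Big|\le\frac\delta8. \tag{11}$$
Then $w_i\cdot v\ge\delta/4$. Put $a_j=R^jw_j\cdot v$ for $j=1,\dots,N$.

By Carathéodory's theorem, $a$ is a nonnegative combination of at most $N$ generators of $\mathcal Z(a)$. Taking $s$ to be a signed coordinate vector shows that this sum has no cancellation in any coordinate. Some term $\lambda z$ therefore satisfies
$$\lambda z_i\ge a_i/N\ge R^i\delta/(4N),\qquad\lambda|z_j|\le|a_j|\le2R^j\quad\text{for all }j.$$
Thus $z_i\ge1$ and $\lambda\ge R^i\delta/(4NB)$. For $j<i$ we obtain $|z_j|\le8NB/(R\delta)=1/2$, so $z_j=0$.

Each step $s=k(c_{t+1})-k(c_t)$ has $s\cdot a=v\cdot(\xi_{c_{t+1}}-\xi_{c_t})\ge0$, and hence $s\cdot z\ge0$. Also, $k_j(c_T)-k_j(c_0)$ differs from $t_j(y)-t_j(x)$ by at most $1$. Summing over the steps gives
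$$0\le z\cdot(k(c_T)-k(c_0))\le\sum_{j\ge i}z_j\frac{w_j\cdot(y-x)}{hR^j}+NB.$$
After multiplying by $hR^i/z_i$, we find
$$w_i\cdot(y-x)\ge-\frac{2NB}{R}|y-x|-NBR^Nh=-\frac\delta8|y-x|-NBR^Nh.$$
By (11), $q\cdot(y-x)\ge w_i\cdot(y-x)+\frac{3\delta}8|y-x|$. This proves (7) with $\kappa=\delta/4$ and $C=NBR^N$. $\square$

### A.3 Proof of Lemma 3

We keep $L$ fixed and prove the statement for $G_k=\max_{j\le k}\varphi_j$ by induction on $k$. For $k=1$, use the single sheet $(\varphi_1,Q)$ with input $u_1$.

Take a sheet system and a number $\delta$ that work for $G_{k-1}$ with accuracy $\varepsilon_1/2$. Write $\varphi=\varphi_k$. Where the old sheets cross the graph of $\varphi$, we will either smooth the crossing or replace it by a jump.

**Classifying the crossings.** Let $I=\{x\in Q:(x,\varphi(x))\in\Gamma\}$. For $x\in I$, let $P_0(x),\mu_0(x),v_0(x)$ be the values of $P,\mu,v$ at $(x,\varphi(x))$. Define the compact sets
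$$I_-=\{x\in I:v_0\cdot(P_0-\nabla\varphi)\le0\},\qquad I_+=\{x\in I:L(x,\varphi,\nabla\varphi,\mu_0)\le0\}.$$
They are disjoint, because on $I_-$ we have $L(x,\varphi,\nabla\varphi,\mu_0)\ge L(x,\varphi,P_0,\mu_0)>0$. Choose a smooth $\zeta:\mathbb R^n\to[-1,3]$ that equals $-1$ on $I_-$ and $3$ on $I_+$.

On the compact set $I'=\{x\in I:\zeta(x)\le2\}$, both gradients $P_0$ and $\nabla\varphi$ are admissible with input $\mu_0$.

There is a continuous $\tilde\mu:Q\to\mathcal U$ that equals $\mu_0$ on $I'$ and makes $(x,\varphi,\nabla\varphi,\tilde\mu)$ admissible on all of $Q$. To obtain it, extend $\mu_0|_{I'}$ by Tietze's theorem and project onto $\mathcal U$. The extension is admissible near $I'$. Blend it with the constant $u_k$ using a cutoff supported in that neighborhood. Convexity in $u$ preserves admissibility. If $I'$ is empty, take $\tilde\mu=u_k$.

**The new sheet system.** For $\eta>0$, define
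$$e(x,r)=r-\varphi(x),\qquad\Theta(x,r)=e(x,r)-\eta\zeta(x),\qquad
\sigma(t)=\begin{cases}0,&t\le0,\\ t^2/(2\eta),&0\le t\le\eta,\\ t-\eta/2,&t\ge\eta.\end{cases}$$
The new sheets are $(\varphi,Q)$ and, for each old sheet $(\psi,E)$, the *modified sheet*
$$\big(\varphi+\sigma(\psi-\varphi),\ \{x\in E:\Theta(x,\psi(x))\ge-\eta\}\big).$$
Their graphs form the union of two compact sets. The first is the graph of $\varphi$ over $Q$. The second is the image of
$$\Gamma^+=\{z\in\Gamma:e(z)\ge0,\ \Theta(z)\ge-\eta\}$$
under the continuous injection $(x,r)\mapsto(x,\varphi(x)+\sigma(e(x,r)))$.

On the first set, put $\hat P=\nabla\varphi$ and $\hat\mu=\tilde\mu$. At the image of $z\in\Gamma^+$, put
$$\hat P=\nabla\varphi+\sigma'(e(z))\,(P(z)-\nabla\varphi),\qquad\hat\mu=\mu(z).$$
The two sets meet only where $e(z)=0$. There $\zeta(x)\le1$, so $x\in I'$ and the definitions agree. Hence $\hat P$ and $\hat\mu$ are continuous, and $\hat P$ agrees with the gradient of every new sheet.

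Admissibility holds on the first set by the choice of $\tilde\mu$. At images of points with $e\ge\eta$, only the value $r$ has changed. It has decreased, which increases $L$. The remaining points of $\Gamma^+$ have $0\le e\le\eta$ and $\zeta\le2$. As $\eta\to0$, every limit of their new tuples has the form
$$(x,\ \varphi,\ (1-t)\nabla\varphi+tP_0,\ \mu_0),\qquad x\in I',\quad t\in[0,1],$$
and is admissible. By compactness, we have a sheet system for all small $\eta$.

Next, define the compact set
$$\mathcal W=\{z\in\Gamma:\Theta(z)=0,\ e(z)\ge0\},$$
and put $q(z)=P(z)-\nabla\varphi(x)-\eta\nabla\zeta(x)$ for $z=(x,r)\in\Gamma$. On $\mathcal W$ we have $\zeta\ge0$ and $0\le e\le3\eta$. As $\eta\to0$, all limits of points of $\mathcal W$ therefore lie on the graph of $\varphi$ over $I\setminus I_-$. Thus $q\cdot v>0$ on $\mathcal W$ for small $\eta$.

Fix $\eta\le\varepsilon_1/6$ small enough for both conclusions. Decrease $\delta$ so that $q\cdot v\ge\delta|q||v|$ on $\mathcal W$.

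**Selecting the cells.** Fix a $\delta$-rigid grid. At each small scale $h$, take the monotone assignment given by the induction hypothesis. Write $e_c(x)=e(x,\psi_c(x))$ and $\Theta_c(x)=\Theta(x,\psi_c(x))$.

A *move* from $c$ to $c'$ at $x\in c\cap c'\cap Q$ is allowed if
$$e_c(x)\ge0\quad\text{and}\quad v_c(x)\cdot(\xi_{c'}-\xi_c)\ge0.$$
By (8), such a move has $\Theta_{c'}(x)\ge\Theta_c(x)$. Let $\mathcal A_0$ consist of the cells with $\Theta_c(x)\ge0$ for some $x\in c\cap Q$. Let $\mathcal A$ consist of the cells reachable from $\mathcal A_0$ by zero or more moves.

*Claim. For all sufficiently small $h$, each $c\in\mathcal A$ satisfies $\Theta_c\ge-\eta$ on $c\cap Q$.*

Suppose this fails along a sequence $h\to0$. For each such $h$, choose moves $c_t\to c_{t+1}$ at points $x_t$, for $0\le t<T$, with $c_0\in\mathcal A_0$, and a point $x_T\in c_T\cap Q$ with $\Theta_{c_T}(x_T)<-\eta$. By discarding an initial segment, assume $c_t\notin\mathcal A_0$ for $t\ge1$. Put $z_t=(x_t,\psi_{c_t}(x_t))\in\Gamma$.

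The finite family of sheets does not depend on $h$, so each $\Theta_c$ varies by $O(h)$ on $c$. Consequently,
$$\Theta(z_0)\ge-O(h),\qquad|x_t-x_{t-1}|=O(h),\qquad\Theta(z_t)\ge\Theta(z_{t-1})-O(h). \tag{12}$$
In particular, $T\ge1$ for small $h$. For $t\ge1$ we have $\Theta(z_t)<0$, because $c_t\notin\mathcal A_0$. Also $\Theta(z_0)\le\Theta_{c_1}(x_0)<0$ and $e(z_0)\ge0$. Along a subsequence, therefore, $z_0\to z^*=(x^*,r^*)\in\mathcal W$. Let $q^*=q(z^*)$ and $v^*=v(z^*)$, both of which are nonzero.

The sets $O_a=\{(x,r)\in\Gamma:|x-x^*|<a,\ |\Theta(x,r)|<a\}$ form a neighborhood base of $z^*$ in $\Gamma$. With $\kappa$ as in (7), choose $0<a<\eta$ so that every $z=(x,r)\in O_{2a}$ satisfies
$$v(z)\cdot\Delta\ge0\ \Longrightarrow\ v^*\cdot\Delta\ge0\qquad(\Delta\in\Xi), \tag{13}$$
$$|\Theta(z)-q^*\cdot(x-x^*)|\le\tfrac\kappa2|q^*||x-x^*|. \tag{14}$$
We can arrange (13) because $\Xi$ is finite and $v$ is continuous. For (14), the sheets whose graphs miss $z^*$ also miss a neighborhood of it. Each of the finitely many remaining sheets has gradient $P(z^*)$ at $x^*$.

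For small $h$, we have $z_0\in O_a$ and $z_T\notin O_a$. Let $t$ be the first index with $z_t\notin O_a$. By (12) and $\Theta(z_t)<0$, we have $z_t\in O_{2a}$. By (13), the cells $c_0,\dots,c_t$ form a $v^*$-chain. Applying (7) to $x_0$ and $x_t$, and using (14) and $x_0\to x^*$, gives
$$0>\Theta(z_t)\ge\tfrac\kappa2|q^*||x_t-x^*|-o(1).$$
Hence $x_t\to x^*$ and $\Theta(z_t)\to0$. This contradicts $z_t\notin O_a$ and proves the claim.

**The new assignment.** Give each $c\in\mathcal A$ the modification of its old sheet, which the claim permits. Give every other cell the sheet $(\varphi,Q)$. Denote the new functions and velocities by $\hat\psi_c$ and $\hat v_c$.

If $c\in\mathcal A$, then $\hat\psi_c$ is within $\eta/2$ of $\max\{\varphi,\psi_c\}$. If $c\notin\mathcal A$, then $e_c<3\eta$ on $c\cap Q$, so the difference there is at most $3\eta$. Thus $|\hat\psi_c-G_k|\le\varepsilon_1$ on $c\cap Q$.

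It remains to check (8). Suppose $x\in c\cap c'\cap Q$ and $\hat v_c(x)\cdot(\xi_{c'}-\xi_c)\ge0$. If $c\notin\mathcal A$ or $e_c(x)<0$, then $\hat\psi_c=\varphi\le\hat\psi_{c'}$ near $x$. Otherwise $(x,\psi_c(x))\in\Gamma^+$, so $\hat v_c(x)=v_c(x)$. Then $c\to c'$ is a move, and $c'\in\mathcal A$. By (8) for the old assignment, $\psi_{c'}\ge\psi_c$ near $x$. Since $\sigma$ is nondecreasing, $\hat\psi_{c'}\ge\hat\psi_c$ near $x$. $\square$

### A.4 Proof of Lemma 4

The grid and scale are now fixed, and we consider only the finitely many cells meeting $Q$. We will take a soft minimum of the functions
$$\Psi_c=\psi_c+\eta\chi_c+\lambda(Z-A_c).$$
We choose $\lambda$, then the functions $\chi_c$, and then a new small parameter $\eta>0$.

**Choice of $\lambda$.** For an ordered pair of cells $c,c'$, write
$$D=\psi_c-\psi_{c'},\qquad a=Z-A_{c'},\qquad\Delta=\xi_c-\xi_{c'},\qquad Y=\overline{\{x\in c\cap Q:D(x)>0\}}.$$
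By (8), $v_c\cdot\Delta>0$ on the compact set $Y\cap c'$. Hence $v_c\cdot\Delta$ has a positive lower bound on a neighborhood of that set in $Y$. On the rest of $Y$, the function $a$ has a positive lower bound. For all large $\lambda$, it follows that
$$x\in Y,\quad\lambda a(x)\le D(x)\quad\Longrightarrow\quad v_c(x)\cdot(\lambda\Delta-\nabla D(x))>0. \tag{15}$$
Similarly, $\psi_c>G-2\varepsilon_1$ near $c\cap Q$, and $Z-A_c$ has a positive lower bound on the rest of $Q$. Thus, for large $\lambda$,
$$\psi_c+\lambda(Z-A_c)>G-2\varepsilon_1\quad\text{on }Q. \tag{16}$$
Fix $\lambda$ satisfying (15) and (16) for all cells.

**Choice of $\chi_c$ and $\eta$.** Choose polynomials $\chi_c$ with
$$|\chi_c(x)-v_c(x)\cdot\xi_c|\le\varepsilon_1/(8\lambda)\qquad(x\in c\cap Q). \tag{17}$$
The restriction of $\Psi_{c'}$ to $c$ has gradient $p_{cc'}=\nabla\psi_{c'}+\eta\nabla\chi_{c'}+\lambda\Delta$. We claim that, for all small $\eta>0$ and all $x\in c\cap Q$,
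$$\Psi_{c'}(x)\le\Psi_c(x)\quad\Longrightarrow\quad(p_{cc'}(x)-\nabla\psi_c(x))\cdot v_c(x)>-\varepsilon_1/2. \tag{18}$$

Otherwise, some fixed pair $c,c'$ has violating points $x_\eta\to x$ along a sequence $\eta\to0$. These points satisfy
$$\lambda a(x_\eta)-D(x_\eta)\le\eta(\chi_c-\chi_{c'})(x_\eta). \tag{19}$$
In the limit, $\lambda a(x)\le D(x)$ and
$$v_c(x)\cdot(\lambda\Delta-\nabla D(x))\le-\varepsilon_1/2. \tag{20}$$
By (15), $x\notin Y$. Thus $D(x)\le0$, and $D(x_\eta)\le0$ for small $\eta$. Since $a\ge0$, we get $a(x)=D(x)=0$. So $x\in c'$, and the two sheets meet over $x$. Definition 4 gives $\nabla D(x)=0$ and $v_{c'}(x)=v_c(x)$.

The left side of (19) is nonnegative for small $\eta$, so $\chi_c(x)\ge\chi_{c'}(x)$. By (17), $\lambda v_c(x)\cdot\Delta\ge-\varepsilon_1/4$. This contradicts (20) and proves (18).

Fix $\eta$ so that (18) holds and $|\min_c\Psi_c-G|<2\varepsilon_1$ on $Q$. The lower bound on the minimum follows from (16). The upper bound follows by using a cell containing the point.

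**The soft minimum.** For $\beta>0$, define
$$s=-\frac1\beta\log\sum_c\exp\big(-\beta(\psi_c+\eta\chi_c-\lambda A_c)\big)\in C^1(\mathbb R^n).$$
Every $\Psi_c$ contains the same nonsmooth term $\lambda Z$, so
$$\lambda Z+s=-\frac1\beta\log\sum_ce^{-\beta\Psi_c}.$$
This converges uniformly to $\min_c\Psi_c$ as $\beta\to\infty$, which gives the bound on values.

For $x\in c\cap Q$,
$$\lambda\xi_c+\nabla s=\sum_{c'}\pi_{c'}p_{cc'},\qquad\pi_{c'}=\frac{e^{-\beta\Psi_{c'}}}{\sum_{c''}e^{-\beta\Psi_{c''}}}\le e^{-\beta(\Psi_{c'}-\Psi_c)}.$$
For each pair $c,c'$, the set of $x\in c\cap Q$ where the conclusion of (18) fails is compact. On it, $\Psi_{c'}-\Psi_c$ has a positive lower bound, so $\pi_{c'}\to0$ uniformly. The vectors $p_{cc'}$ are bounded on $Q$ independently of $\beta$. Hence (9) holds for large $\beta$. $\square$

### A.5 Proof of Theorem 2

It suffices to prove the theorem with $4\varepsilon$ in place of $\varepsilon$. Apply Lemma 1, and then Lemmas 2–4 with $\varepsilon_1=\varepsilon/(K+1)$. We obtain $|\lambda Z+s-V|<3\varepsilon$ on $Q$. By (9) and admissibility,
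$$H(x,\lambda\xi_c+\nabla s(x))>-\varepsilon-K(G-\psi_c)(x)-\varepsilon_1\ge-2\varepsilon\qquad(x\in c\cap Q). \tag{21}$$

Let $\mathcal B$ be a closed ball containing the unit neighborhood of $Q$. On $\mathcal B$ we have $\lambda Z=b_1+A$, where $A$ is affine and $b_1$ has one neuron, with positive output weight, for each grid hyperplane meeting $\mathcal B$. The hyperplanes through any $x\in Q$ have independent normals. Therefore every activation set $S_1$ of $b_1$ at $x$ belongs to a cell $c\ni x$, and $\overline W(S_1)+\nabla A=\lambda\xi_c$.

For each $\varepsilon_2>0$, there is a shallow network $b_2$ with
$$|b_2(x)-(s+A)(x)|<\varepsilon_2,\qquad|\overline W(S_2)-\nabla(s+A)(x)|<\varepsilon_2 \tag{22}$$
for all $x\in\mathcal B$ and all activation sets $S_2$ of $b_2$ at $x$. Indeed, polynomials are dense in $C^1(\mathcal B)$, and each polynomial is a finite sum of univariate polynomials of linear forms [11]. Replace each univariate polynomial by its piecewise linear interpolant on a fine mesh extending beyond the relevant interval, with one neuron per knot. At a knot, the two activation choices give the two adjacent slopes, and both approximate the derivative.

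Put $b=b_1+b_2$, with $\varepsilon_2=\varepsilon/(1+\bar F)$. Then (21) and (22) give (4) with $4\varepsilon$.

For (5), the function $b_1$ is convex and $\overline W(S_1)$ is a subgradient at $x$. Choose $\rho\le1$ so that $\nabla s$ varies by at most $\varepsilon$ over distances at most $\rho$ in $\mathcal B$. Integrating along the segment from $x$ to $y$ and using (22) gives
$$b_2(y)-b_2(x)\ge\overline W(S_2)\cdot(y-x)-(2\varepsilon_2+\varepsilon)|y-x|.$$
Adding the subgradient inequality for $b_1$ proves (5).

Finally, for a fixed $S$, the condition $S\in\mathbf S(x)$ is closed jointly in $x$ and the parameters. There are finitely many $S$, so by compactness the strict inequalities (4) and (22) persist for nearby parameters. The output weights of $b_1$ remain positive, so the proof of (5) also persists. $\square$

### A.6 Proof of Theorem 1

We show that each of (a) and (b) implies the following condition, and that this condition implies all the conclusions. The implication (c)⇒(b) is immediate.

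**(N)** There are $\gamma>0$ and a compact set $\mathcal K$, with $\mathcal X_0\subseteq\mathcal K\subseteq\operatorname{int}\mathcal C$, such that
$$\max_u\nu\cdot F(y,u)\ge\gamma$$
whenever $x\notin\mathcal K$, $y$ is a nearest point of $\mathcal K$ to $x$, and $\nu=(y-x)/|y-x|$.

For any such $x,y,\nu$, expanding $|z-x|^2\ge|y-x|^2$ gives
$$\nu\cdot(z-y)\ge-\frac{|z-y|^2}{2|y-x|}\qquad(z\in\mathcal K). \tag{23}$$

**(a) implies (N).** Let $\mathcal K$ be the closure of the set of all states visited under the strategies of Definition 1. Fix $x,y,\nu$ and a small $t>0$. Choose a visited state within $t^2$ of $y$, and continue its disturbance history with the constant $-\gamma\nu$. By causality, the earlier trajectory is unchanged. After a further time $t$, the state is a point
$$z=y+t(F(y,\bar u)-\gamma\nu)+O(t^2)\in\mathcal K,$$
where $\bar u\in\mathcal U$ is the average input over that interval. By (23), $\nu\cdot F(y,\bar u)\ge\gamma-O(t)$. Now let $t\to0$.

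**(b) implies (N).** Take $\mathcal K=\mathcal D$, so that $b(y)=0$. Let $\Lambda>0$ be a Lipschitz constant of $b$ near $\mathcal D$, and put $\gamma'=\gamma/(2\Lambda)$. By (2), some $u$ satisfies $y+t(F(y,u)-\gamma'\nu)\in\mathcal K$ along a sequence $t\downarrow0$. Then (23) gives (N) with margin $\gamma'$.

**Construction from (N).** Choose $a>0$ so that the closed $2a$-neighborhood $\mathcal K'$ of $\mathcal K$ lies in $\operatorname{int}\mathcal C$, and so that $|F(x,u)-F(y,u)|\le\gamma/2$ whenever $y\in\mathcal K$ and $|x-y|\le2a$. Choose $R_0$ with $\mathcal K'\subset(-R_0,R_0)^n$. Let $Q=[-R_0-2,R_0+2]^n$, let $\mathcal X\supset Q$ be bounded and open, and let $\bar F\ge1$ bound $|F|$ on $\mathcal X\times\mathcal U$. Set
$$V=a-\operatorname{dist}(\cdot,\mathcal K),\qquad\alpha=(\bar F+\gamma)/a,\qquad\ell=\alpha|V|-\gamma/2.$$

We check that $V$ is a Bellman certificate. Suppose $V-\chi$ has a local maximum at $x$. Since $V$ is $1$-Lipschitz, $|\nabla\chi(x)|\le1$. If $|V(x)|\ge a$, then $\ell(x)\ge\bar F$ and $H(x,\nabla\chi(x))\ge0$. Otherwise $0<\operatorname{dist}(x,\mathcal K)<2a$. For a nearest point $y$, the function $a-|\cdot-y|$ touches $V$ from below at $x$, so $\nabla\chi(x)=\nu$. Condition (N) and the choice of $a$ give $H(x,\nu)\ge0$.

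Apply Theorem 2 with
$$\varepsilon<\min\Big\{a,\ \frac{\gamma}{4(1+\alpha)},\ \frac{\gamma}{8\bar F}\Big\},$$
and take $\rho\le1/2$. The network is positive on $\mathcal K$ and negative on $Q\setminus\mathcal K'$. Subtract from it
$$\Lambda'\sum_{i=1}^n\big[\operatorname{ReLU}(x_i-R_0-1)+\operatorname{ReLU}(-x_i-R_0-1)\big].$$
These neurons have strictly negative pre-activations within distance $1/2$ of $\mathcal K'$. For large $\Lambda'$, the resulting network $b$ satisfies $b(x)\le-\|x\|_\infty$ outside $Q$. Thus $\mathcal K\subseteq\mathcal D\subseteq\mathcal K'$. A small change of parameters changes $b$ by $o(1)(1+|x|)$, so these inclusions persist. So do (4) and (5) at points of $\mathcal K'$. The rest of the proof therefore applies to an open set of parameters.

For $x\in\mathcal D$ we have $|V(x)|\le b(x)+\varepsilon$. By (4), each $S\in\mathbf S(x)$ admits $u$ with
$$\overline W(S)\cdot F(x,u)>-\alpha b(x)+\gamma/2-(1+\alpha)\varepsilon\ge-\alpha b(x)+\gamma/4.$$
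This is (i), with $\gamma_0=\gamma/4$.

For any $S,u$ satisfying (3), inequality (5) gives
$$b(x+tF(x,u))\ge(1-\alpha t)b(x)+t\gamma/8\qquad(0\le t\le\rho/\bar F). \tag{24}$$
At zeros of $b$, this is (2) with margin $\gamma/8$, which proves (c).

Now hold $u$ for a time $t\le\tau$, under disturbances of norm at most $\tau$. The state is $x+tF(x,u)+O(t\tau)$, uniformly in $x\in\mathcal D$ and $u$. Since $b$ is Lipschitz, (24) shows that its value there is at least
$$(1-\alpha t)b(x)+t(\gamma/8-O(\tau)).$$
This is nonnegative for small $\tau$. Induction over the sampling intervals proves (ii), and the sampled controller is a strategy that proves (a). $\square$

### A.7 Proofs of Corollaries 1 and 2

For Corollary 1(i), the set $\mathcal D$ of a strict CBF is robustly safe, by Theorem 1 applied with initial set $\mathcal D$. The network of Section A.6 is positive on $\mathcal X_0$, so each robustly safe set lies in the interior of another. Finite unions of robustly safe sets are robustly safe. Hence every nonempty compact subset of $\mathcal R$ is robustly safe, and Theorem 1 applies to it.

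For (ii), fix a network in the open parameter set of Theorem 1. Almost surely, every neighborhood of each of its pairs $(W_j,r_j)$ is sampled infinitely often. Use distinct nearby samples for its neurons, and give all other samples output weight zero.

For (iii), the open parameter set contains rational points. For a given rational network, Definition 2 is a first-order sentence over the reals, and is decidable by Tarski's theorem. Theorem 1 gives both directions.

For Corollary 2(i), suppose $-V-\chi$ has a local maximum at $x\ne0$. The lower limit in (10) is then at least $-\nabla\chi(x)\cdot F(x,u)$. Thus $-V$ is a Bellman certificate on $\mathbb R^n\setminus\{0\}$ with $\ell=-\omega$. Apply Theorem 2 with accuracy $\varepsilon'\le\varepsilon$ satisfying $(1+\bar F)\varepsilon'\le\varepsilon\min_Q\omega$. By (6), the negative of the resulting network has the required properties.

For Corollary 2(ii), $V^*$ is a Bellman certificate with $\ell=\ell_0-V^*$. Apply Theorem 2 with $\varepsilon'=\varepsilon/(3+\bar F)$, and lower the output bias by $(2+\bar F)\varepsilon'$. The conclusion follows from (4) and (6). $\square$

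### A.8 Proof of Proposition 1

We have $V=\operatorname{ReLU}(\operatorname{ReLU}(x_1)-\operatorname{ReLU}(-x_1)+\operatorname{ReLU}(x_2-x_1))$. Since $V$ is convex, a $C^1$ function can touch it from above only where $V$ is differentiable. The gradient there lies in $\mathcal P$, which proves the first assertion.

Suppose a shallow network $b$ satisfies both inequalities, with $\varepsilon<1/4$. Color each activation region in the square by the element of $\mathcal P$ within $\varepsilon$ of its gradient.

Across any line, the gradient of $b$ jumps by a constant vector normal to that line, away from crossing points. The zero vector and the six differences of distinct colors are at mutual distance at least $1$. Hence, if the color changes somewhere across a line, the same ordered pair of colors occurs along its entire length in the square. Call such a line a *border*, and call the unordered pair its *type*.

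Borders of different types cannot meet inside the square. If they did, two consecutive border rays around the meeting point would have counterclockwise color changes $A\to B$ and $B\to C$, with $A\ne C$. The opposite rays are also consecutive, and have changes $B\to A$ and $C\to B$. The sector between them would have both colors $A$ and $C$.

For small $\varepsilon$, all three colors occur in the disc of radius $10\varepsilon$ about the origin. If $(1,0)$ were absent, then $\partial_1b<\varepsilon$ almost everywhere in the disc. This would give $b(10\varepsilon,0)-b(0,0)\le10\varepsilon^2$, whereas this difference is at least $8\varepsilon$. The color $(0,1)$ is symmetric. If $(0,0)$ were absent, then $(\partial_1+\partial_2)b\ge1-2\varepsilon$ almost everywhere in the disc. This would give $b(0,0)-b(-5\varepsilon,-5\varepsilon)\ge5\varepsilon(1-2\varepsilon)$, whereas this difference is at most $2\varepsilon$.

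Thus borders of two different types meet the disc. Their normals are within $O(\varepsilon)$ of two different directions among $(1,0)$, $(0,1)$ and $(1,-1)$. They therefore intersect within $O(\varepsilon)$ of the origin, which is inside the square for small $\varepsilon$. This is a contradiction. $\square$
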